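\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Nc}{\mathcal{N}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Risk-Averse Policy Evaluation for All Discount Factors and All Learning Models, with Ensembles of Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fitted value iteration for a finite Markov system with a coherent Markov risk measure. Ruszczy\'nski and Yang proved its linear convergence when the set of model functions is convex and the discount factor $\alpha$ and the distortion coefficient $\varkappa$ satisfy $\alpha\sqrt{1+\varkappa}<1$. We remove both assumptions by fitting an ensemble of model functions and combining them, state by state, through their $L^p$-center. The error decreases linearly to a multiple of the best approximation error, and the size of the ensemble depends only on $\alpha$ and $\varkappa$. For mini-batch risk mappings, we give a simulation-based version with a finite-sample bound. Finally, for every law invariant risk measure with bounded distortion, we determine how many model functions a method based on Bellman targets needs in the worst case. As $\alpha\uparrow1$, the logarithm of this number is $(D+o(1))\frac{1}{1-\alpha}\ln\frac{1}{1-\alpha}$, where $D$ is the relative entropy radius of the risk measure. The ensemble method attains it.
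\end{abstract}

\section{Introduction}

Let $\Xc=\{1,\dots,n\}$ be the state space of a Markov decision process operated under a fixed stationary policy $\pi$. We write $P$ for the transition matrix of the resulting chain, $P_i$ for its rows, $c(i)$ for the cost paid at state $i$, and $\alpha\in(0,1)$ for the discount factor. The chain is taken to be irreducible, with stationary distribution $q$; for a unichain, everything below applies to the recurrent class. When future costs are evaluated by a Markov risk measure \cite{R10}, the policy value $v^\pi$ is the unique fixed point of the operator
\begin{equation}\label{bellman}
(\Tc v)(i)=c(i)+\alpha\,\sigma_i(P_i,v),\quad i\in\Xc,
\end{equation}
in which a coherent transition risk mapping $\sigma_i$ takes the place of the conditional expectation.

For large $n$, the value is approximated with the help of a learning model, whose range we denote by $\Rc\subset\Rb^n$. Ruszczy\'nski and Yang analyze the iteration
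\begin{equation}\label{projected}
v^{\ell+1}=\Proj_\Rc(\Tc v^\ell),\quad \ell=0,1,\dots,
\end{equation}
with the $q$-weighted least-squares projection. By \cite[Thm.~4.2]{RY}, it converges linearly to its unique fixed point if $\Rc$ is closed and convex and $\alpha\sqrt{1+\varkappa}<1$, where $\varkappa$ measures how much the risk mapping distorts the transition probabilities. Convexity excludes the usual neural networks, trees, and sparse models. The second assumption means that $\varkappa<\alpha^{-2}-1$, so the admissible risk aversion vanishes as $\alpha\uparrow1$.

Our aim is to dispense with both assumptions and to find what this costs. We replace the projection in \eqref{projected} by an ensemble of $k$ elements of $\Rc$; under the assumptions of \cite{RY}, the method can be taken to be \eqref{projected} itself. For every closed $\Rc$, every $\alpha$, and every $\varkappa$, its error decreases linearly to a multiple of the $L^p(q)$-distance from $v^\pi$ to $\Rc$ (Theorem~\ref{t:main}). The exponent $p$, the size $k$, the rate, and the multiple depend on $\alpha$ and $\varkappa$ alone. The size grows quickly with the horizon $1/(1-\alpha)$. We prove that this growth is unavoidable for methods that learn from Bellman targets, including the leading constant in the exponent (Theorem~\ref{t:size}).

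The contraction argument behind \eqref{projected} goes back to \cite{TVR}, where one also finds an example of divergence of temporal differences with a nonlinear model. It was carried over to robust and risk-averse problems with linear models in \cite{TMX,KR,Zhou}, under conditions that tie the discount factor to the size of the ambiguity set. The recent risk-neutral analysis in \cite{LK} admits nonlinear model sets, provided they are convex. Mini-batch risk mappings are used in finite-horizon $Q$-learning under a structural model of risk in \cite{RZ}, and in a computational study with deep networks in \cite{PR}.

Bounds valid for all discount factors are known for fitted value iteration \cite{MS} and for robust $Q$-learning with linear models \cite{MMS}. They contain the error of approximating the Bellman images of all model functions, which need not vanish when the true value belongs to the model. One can avoid this term by searching through $\Rc$, either by pairwise comparisons \cite{XJ} or by minimizing the Bellman residual \cite{M07,YLL}. Residual minimization in $L^p(q)$ has an error of the same order as ours, but it needs $\Tc v$ for every candidate $v$ examined, whereas our method applies $\Tc$ once per iteration. Ref.~\cite{YLL} also describes the obstacle that we have to overcome: large exponents $p$ make Bellman operators contractive, but metric projections in $L^p$ can expand distances, even for convex sets.

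In section~\ref{s:risk}, we collect the properties of risk mappings that we need. In section~\ref{s:ensemble}, we define ensemble projections and prove their basic inequality. Section~\ref{s:eval} contains the convergence theorem and its simulation-based version. In section~\ref{s:size}, we determine the necessary size of the ensembles.

\section{Markov Risk Measures}\label{s:risk}

Each $\sigma_i(P_i,\cdot):\Rb^n\to\Rb$ is assumed to be coherent, that is, convex, monotonic, translation equivariant, and positively homogeneous. It is also assumed to depend only on the values of its argument on the support of $P_i$. By the dual representation of coherent measures \cite{RS},
\begin{equation}\label{dual}
\sigma_i(P_i,v)=\max_{\mu\in A_i}\ \sum_j\mu_jv(j),
\end{equation}
where $A_i$ is a convex compact set of probability vectors that vanish outside the support of $P_i$. In particular, $\sigma_i(P_i,\cdot)$ is nonexpansive in the maximum norm. The \emph{distortion coefficient} is the finite number
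\[
\varkappa=\max\big\{|\mu_j-P_{ij}|/P_{ij}:\ i,j\in\Xc,\ P_{ij}>0,\ \mu\in A_i\big\}.
\]

The \emph{mini-batch mappings} of \cite{DR,RY} are obtained by applying a coherent base mapping $\hat\sigma_i$ to the empirical measure of $N$ independent successor states:
\begin{equation}\label{batch}
\sigma_i(P_i,v)=\Eb_{j^{1:N}\sim(P_i)^N}\Big[\hat\sigma_i\Big(\frac1N\sum_{t=1}^N\delta_{j^t},v\Big)\Big].
\end{equation}
Their simplest nonlinear representative is
\begin{equation}\label{batch-max}
\sigma_i(P_i,v)=\Eb_{j^{1:N}\sim(P_i)^N}\Big[\max_{1\le t\le N}v(j^t)\Big].
\end{equation}

We use the norms $\|v\|_p=\big(\sum_iq_i|v(i)|^p\big)^{1/p}$. For $p\ge2$, they dominate the norm $\|\cdot\|_2$ used in \eqref{projected}. The following lemma is the $L^p$ form of the standard contraction argument; cf.\ \cite{TVR,M07,KR}.

\begin{lemma}\label{l:contraction}
For $p\ge2$, the operator $\Tc$ is Lipschitz continuous in $\|\cdot\|_p$ with the modulus $\alpha\varGamma_p$, where
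\[
\varGamma_p=\max_{i\in\Xc}\,\max_{\mu\in A_i}\Big(\sum_{j:\,\mu_j>0}\mu_j\,(\mu_j/P_{ij})^{1/(p-1)}\Big)^{1-1/p}\le(1+\varkappa)^{1/p}.
\]
\end{lemma}
\begin{proof}
By \eqref{dual} and H\"older's inequality with respect to $P_i$,
\[
|\sigma_i(P_i,v)-\sigma_i(P_i,w)|^p\le\max_{\mu\in A_i}\Big(\sum_j\mu_j|v(j)-w(j)|\Big)^p\le\varGamma_p^p\sum_jP_{ij}|v(j)-w(j)|^p.
\]
Multiply by $q_i$, sum over $i$, and use $qP=q$. The bound on $\varGamma_p$ follows from $\mu_j/P_{ij}\le1+\varkappa$.
\end{proof}

Thus $\Tc$ is a contraction for all sufficiently large $p$. We need a fitting operation that preserves this gain.

\section{Ensemble Projections}\label{s:ensemble}

In this section, $\|\cdot\|$ stands for $\|\cdot\|_p$ with a fixed $p\ge2$. The weights may be any positive probabilities on a finite set, and $\Rc$ is any nonempty set of functions on it.

For functions $v_1,\dots,v_k$, not necessarily distinct, we define their \emph{spread} and their \emph{center} by
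\[
S(v_1,\dots,v_k)=\min_u\sum_{a=1}^k\|v_a-u\|^p,\qquad m(v_1,\dots,v_k)=\argmin_u\sum_{a=1}^k\|v_a-u\|^p.
\]
The minimization is over all functions $u$, and so it decomposes by states. The value of the center at $i$ is the root of the strictly increasing function $x\mapsto\sum_a|x-v_a(i)|^{p-2}(x-v_a(i))$, and can be computed whenever the state $i$ is encountered. This root is nondecreasing in each $v_a(i)$ and commutes with the addition of a common constant. Consequently, the center lies between the smallest and the largest member at every state, and it changes by at most $\zeta$ if each member changes by at most~$\zeta$.

Fix $\varepsilon\in(0,1)$ and an integer $k\ge(2/\varepsilon)^{p-1}$. For a target function $y$, we set
\begin{equation}\label{objective}
\varPsi_y(v_1,\dots,v_k)=\sum_{a=1}^k\|v_a-y\|^p-(1-\varepsilon)^{p-1}S(v_1,\dots,v_k).
\end{equation}
An ensemble $(v_1,\dots,v_k)\in\Rc^k$ is \emph{$\tau$-stable for $y$} if no replacement of a single member by another element of $\Rc$ decreases $\varPsi_y$ by more than $\tau^p$. Its center is then called an \emph{ensemble projection} of $y$.

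We have $\varPsi_y\ge\big(1-(1-\varepsilon)^{p-1}\big)\sum_a\|v_a-y\|^p\ge0$. Therefore, for a closed $\Rc$, the function $\varPsi_y$ has a minimizer on $\Rc^k$, which is $0$-stable. For $\tau>0$, a stable ensemble is reached from any starting point after finitely many replacements. Each replacement fits one model function under a loss that is a sum over the states. If $p=2$, then $\varPsi_y=k\|m-y\|^2+\varepsilon S$. In that case, for a closed convex $\Rc$, the minimizer consists of $k$ copies of $\Proj_\Rc(y)$.

For $p=2$, objectives of the form \eqref{objective} are known from negative correlation learning \cite{LY,BWT} and from $Q$-aggregation \cite{DRZ}. The link between $L^p$-centers and points that cannot be moved closer to all elements of a set at once goes back to \cite{BM}. Approximate Carath\'eodory theorems (see \cite{Iv}) also give representations by a bounded number of elements, but with an additive error proportional to the diameter of $\Rc$. Linear convergence calls for a multiplicative error, which the next lemma provides.

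\begin{lemma}\label{l:ensemble}
If $m$ is the center of an ensemble that is $\tau$-stable for $y$, then
\begin{equation}\label{key}
\|m-g\|\le\frac{1+\varepsilon}{1-\varepsilon}\big(\|y-g\|+\tau\big)\quad\text{for all } g\in\Rc.
\end{equation}
\end{lemma}
\begin{proof}
We start with two auxiliary inequalities. The convexity of $\|\cdot\|^p$, applied at the points $x/s$ and $z/t$, gives
\begin{equation}\label{convex}
(s+t)^{1-p}\|x+z\|^p\le s^{1-p}\|x\|^p+t^{1-p}\|z\|^p,\quad s,t>0.
\end{equation}
Next, let $\{x_a\}$ be a family of at least $k$ functions, with center $m'$ and spread $S'$. By Clarkson's inequality for $p\ge2$ \cite{Cl}, for every $u$,
\[
\Big\|x_a-\frac{u+m'}2\Big\|^p+\Big\|\frac{u-m'}2\Big\|^p\le\frac12\|x_a-u\|^p+\frac12\|x_a-m'\|^p.
\]
The first terms sum to at least $S'$. Since $k2^{1-p}\ge\varepsilon^{1-p}$, we obtain
\begin{equation}\label{growth}
\sum_a\|x_a-u\|^p\ge S'+\varepsilon^{1-p}\|u-m'\|^p.
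\end{equation}

Now adjoin $v_0=g$ to the stable ensemble $v_1,\dots,v_k$. Let $\hat m$ and $\hat S$ be the center and the spread of all $k+1$ functions. Let $m_a$ and $S_a$ be those of the family with $v_a$ removed, so that $m_0=m$. Put
\[
\omega=(1-\varepsilon)^{p-1},\qquad\varDelta_a=\hat S-S_a,\qquad e_a=\|v_a-y\|^p.
\]
The value of $\varPsi_y$ at the family with $v_a$ removed is $\sum_{b=0}^ke_b-\omega\hat S+\omega\varDelta_a-e_a$. Stability thus implies that
\begin{equation}\label{swap}
\omega\varDelta_0-e_0\le\omega\varDelta_a-e_a+\tau^p,\quad a=0,1,\dots,k.
\end{equation}

Inequality \eqref{growth} for the full family and $u=m_a$ reads $S_a+\|v_a-m_a\|^p\ge\hat S+\varepsilon^{1-p}\|m_a-\hat m\|^p$. Together with \eqref{convex} for $s=1-\varepsilon$ and $t=\varepsilon$, it yields
\[
\varDelta_a\le\|v_a-m_a\|^p-\varepsilon^{1-p}\|m_a-\hat m\|^p\le\omega^{-1}\|v_a-\hat m\|^p.
\]
Hence $\sum_{a=0}^k(\omega\varDelta_a-e_a)\le\hat S-\sum_{a=0}^k\|v_a-y\|^p\le0$. At least one term of the sum on the left is nonpositive, and \eqref{swap} gives $\omega\varDelta_0\le e_0+\tau^p$.

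On the other hand, \eqref{growth} for the family $v_1,\dots,v_k$ and $u=\hat m$, followed by \eqref{convex} for $s=1$ and $t=\varepsilon$, yields
\[
\varDelta_0\ge\|g-\hat m\|^p+\varepsilon^{1-p}\|\hat m-m\|^p\ge(1+\varepsilon)^{1-p}\|g-m\|^p.
\]
We conclude that $\|g-m\|^p\le\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^{p-1}\big(\|y-g\|^p+\tau^p\big)$, which implies \eqref{key}.
\end{proof}

\section{Policy Evaluation with Ensembles}\label{s:eval}

\subsection{Abstract Policy Evaluation}

We choose the parameters so that
\begin{equation}\label{parameters}
p\ge2,\qquad\alpha\varGamma_p\le L<1,\qquad\varepsilon=\frac{1-L}4,\qquad k\ge\Big(\frac8{1-L}\Big)^{p-1}.
\end{equation}
Starting from any $v^0$, we iterate
\begin{equation}\label{iteration}
v^{\ell+1}=\text{the center of an ensemble in $\Rc^k$ that is $\tau$-stable for $\Tc v^\ell$}.
\end{equation}
The best approximation error of the model is denoted by $d_p=\min_{g\in\Rc}\|g-v^\pi\|_p$.

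\begin{theorem}\label{t:main}
For every $\alpha\in(0,1)$ and every $\varkappa$, the conditions \eqref{parameters} are met by
\begin{equation}\label{explicit}
p=1+\max\Big\{1,\frac{\ln(1+\varkappa)}{\ln(1/\alpha)}\Big\},\qquad L=\alpha^{1/p},\qquad k=\Big\lceil\Big(\frac{8p}{1-\alpha}\Big)^{p-1}\Big\rceil.
\end{equation}
For any parameters satisfying \eqref{parameters}, any nonempty closed set $\Rc$, and any $\tau\ge0$, the iterates \eqref{iteration} satisfy
\begin{equation}\label{main-bound}
\|v^\ell-v^\pi\|_p\le\Big(\frac{1+L}2\Big)^\ell\|v^0-v^\pi\|_p+\frac{6d_p+4\tau}{1-L},\quad\ell=0,1,\dots.
\end{equation}
In particular, if $v^\pi\in\Rc$ and $\tau=0$, they converge linearly to $v^\pi$.
\end{theorem}
\begin{proof}
With $p$ as in \eqref{explicit}, we have $1+\varkappa\le\alpha^{1-p}$, and Lemma~\ref{l:contraction} gives $\alpha\varGamma_p\le\alpha^{1/p}$. By concavity, $1-\alpha^{1/p}\ge(1-\alpha)/p$. This proves the first assertion.

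Set $\lambda=(1+\varepsilon)/(1-\varepsilon)\le5/3$ and $\rho=(1+L)/2=1-2\varepsilon$. As $(1+\varepsilon)(1-4\varepsilon)\le(1-\varepsilon)(1-2\varepsilon)$, we have $\lambda L\le\rho$. Let $g\in\Rc$ attain $d_p$. Lemmas~\ref{l:ensemble} and~\ref{l:contraction} imply that
\begin{equation}\label{recursion}
\begin{aligned}
\|v^{\ell+1}-v^\pi\|_p&\le d_p+\lambda\big(\|\Tc v^\ell-g\|_p+\tau\big)\\
&\le d_p+\lambda\big(L\|v^\ell-v^\pi\|_p+d_p+\tau\big)\le\rho\|v^\ell-v^\pi\|_p+\tfrac83d_p+\tfrac53\tau.
\end{aligned}
\end{equation}
Since $1-\rho=(1-L)/2$, induction on $\ell$ yields \eqref{main-bound}.
\end{proof}

If $\Rc$ is convex and $\alpha\sqrt{1+\varkappa}<1$, we may take $p=2$. With exact minimization of \eqref{objective}, the method then coincides with \eqref{projected}. That case corresponds to $1+\varkappa<\alpha^{-2}$. By \eqref{explicit}, the ensemble size remains polynomial in the horizon as long as $1+\varkappa\le\alpha^{-r}$ for some fixed $r$.

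\begin{remark}
When $v^\pi\notin\Rc$, we do not assert that \eqref{iteration} has a fixed point. A convergent method is obtained by adding a stopping test, which does not use $d_p$. Let $r_0=\|\Tc v^0-v^0\|_p/(1-L)$, an upper bound on $\|v^0-v^\pi\|_p$, and let $E$ be the last term of \eqref{main-bound}. Return $v^\ell$ as soon as $\|v^{\ell+1}-v^\ell\|_p>4\rho^\ell r_0$. If this never happens, the iterates converge linearly to a point within $E$ of $v^\pi$. If it happens, then $4\rho^\ell r_0<2\rho^\ell r_0+2E$ by \eqref{main-bound}, and the function returned is within $2E$ of $v^\pi$.
\end{remark}

\subsection{Multi-Episodic Policy Evaluation}

Suppose now that the chain is aperiodic, that the risk mappings have the mini-batch form \eqref{batch}, and that $P$ and $q$ are available only through simulation. Let $c$ and all elements of the closed set $\Rc$ be bounded in absolute value by $B$. For an accuracy $\zeta>0$, let $\Nc$ be the cardinality of a $\zeta$-net of $\Rc$ in the maximum norm, with points in $\Rc$.

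We start from $v^0\in\Rc$. In iteration $\ell$, we simulate a new episode and record the states $i_1,\dots,i_T$ visited at the times $t_*,2t_*,\dots,Tt_*$. At each recorded state we draw $n_b$ independent mini-batches. We evaluate the base mapping at $v^\ell$ on each of them, denote the average by $\widetilde\sigma_t$, and form the target
\[
\widetilde y_t=c(i_t)+\alpha\widetilde\sigma_t,\quad t=1,\dots,T.
\]
We identify a function $v$ with the vector $(v(i_t))_{t\le T}$ and use the norm $\|x\|_{p,T}=\big(\frac1T\sum_t|x_t|^p\big)^{1/p}$. The next iterate $v^{\ell+1}$ is the center of an ensemble that is $\zeta$-stable for $\widetilde y$ in this norm. As the center is computed state by state, it is defined on all of $\Xc$.

\begin{theorem}\label{t:sample}
Assume \eqref{parameters}. Let $\bar\ell\ge1$ and $\delta\in(0,1)$, and suppose that
\begin{gather*}
T\ge\Big(\frac{3B}\zeta\Big)^p\Big(k\ln\Nc+\ln\frac{12\bar\ell}\delta\Big),\qquad n_b\ge\frac{2B^2}{\zeta^2}\ln\frac{6\bar\ell T}\delta,\\
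\max_i\|(P^{t_*})_i-q\|_{\mathrm{TV}}\le\frac\delta{3\bar\ell T}.
\end{gather*}
Then, with probability at least $1-\delta$, for all $\ell\le\bar\ell$,
\[
\|v^\ell-v^\pi\|_p\le\Big(\frac{1+L}2\Big)^\ell\|v^0-v^\pi\|_p+\frac{6d_p+16\zeta}{1-L}.
\]
\end{theorem}
\begin{proof}
Condition on the episodes preceding iteration $\ell$. Put $y=\Tc v^\ell$, and let $g\in\Rc$ attain $d_p$. All centers are bounded by $B$, and thus $|y-g|\le3B$. By Hoeffding's inequality \cite[Thm.~2]{H}, the event $\max_t|\widetilde y_t-y(i_t)|>\zeta$ has probability at most $2T\exp(-n_b\zeta^2/(2B^2))\le\delta/(3\bar\ell)$.

The joint law of the recorded states is within $\delta/(3\bar\ell)$ of $q^{\otimes T}$ in total variation. At this cost in probability, we may treat them as independent draws from $q$. If $\hat x$ is the average of $T$ independent variables in $[0,1]$ with mean $x$, then
\[
\mathbb{P}\big\{|\sqrt{\hat x}-\sqrt x|>s\big\}\le2\mathrm{e}^{-Ts^2}.
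\]
This follows from the relative entropy tail bound \cite[Thm.~1]{H}, because the relative entropy of two Bernoulli laws with means $x'$ and $x$ is at least $(\sqrt{x'}-\sqrt x)^2$. For a fixed $h$ with $|h|\le3B$, we apply it to the variables $(|h(i_t)|/(3B))^p$. Since $|\hat x^{1/p}-x^{1/p}|\le|\sqrt{\hat x}-\sqrt x|^{2/p}$, we get
\[
\mathbb{P}\big\{\big|\|h\|_{p,T}-\|h\|_p\big|>\zeta\big\}\le2\exp\big(-T(\zeta/(3B))^p\big).
\]
We use this for $h=y-g$ and for all $h=u-g$, where $u$ is the center of $k$ points of the net. There are at most $2\Nc^k$ such functions, so the total probability of failure is at most $\delta/(3\bar\ell)$.

One of the centers $u$ is within $\zeta$ of $v^{\ell+1}$ at every state. Outside the exceptional events, Lemma~\ref{l:ensemble} for the empirical norm gives
\[
\|v^{\ell+1}-g\|_p\le3\zeta+\|v^{\ell+1}-g\|_{p,T}\le3\zeta+\lambda\big(\|\widetilde y-g\|_{p,T}+\zeta\big)\le3\zeta+\lambda\big(\|y-g\|_p+3\zeta\big).
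\]
Hence \eqref{recursion} holds with $8\zeta$ in place of $\frac53\tau$. A union bound over the $\bar\ell$ episodes completes the proof.
\end{proof}

For a model that is Lipschitz continuous in $d$ bounded parameters, $\ln\Nc=O(d\ln(1/\zeta))$. With $\alpha$ and $\varkappa$ fixed, the number of simulated transitions is then nearly linear in $d$ and polynomial in $1/\zeta$ and the mixing time. It has no other dependence on the number of states.

\section{The Necessary Size of Ensembles}\label{s:size}

\subsection{Description}

We now fix the risk measure and let $\alpha\uparrow1$. Let $\varrho$ be a coherent and law invariant measure of risk, defined for all random variables with finitely many values, and let $\sigma_i(P_i,v)=\varrho(v(j))$ with $j\sim P_i$. We assume \emph{bounded distortion}: for some constant $K$,
\begin{equation}\label{bounded}
\varrho(Z)\le K\,\Eb[Z]\quad\text{for all } Z\ge0.
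\end{equation}
The mini-batch version of any coherent law invariant measure is of this kind, with $K=N$. Indeed, it is coherent and law invariant by \cite[Lem.~3.1]{RY}, and the risk of a nonnegative batch does not exceed its sum.

For a finite probability vector $Q$, let $A(Q)$ be the dual set of $\varrho$, as in \eqref{dual}. By \eqref{bounded}, all its elements satisfy $\mu\le KQ$. The \emph{entropy radius} of $\varrho$ is
\[
D=\sup_Q\,\max_{\mu\in A(Q)}\KL(\mu\,\|\,Q)\le\ln K,\qquad\KL(\mu\,\|\,Q)=\sum_j\mu_j\ln\frac{\mu_j}{Q_j}.
\]

As an example, consider \eqref{batch-max}, which is the integral of the quantile function against $\phi(t)=Nt^{N-1}$. The set $A(Q)$ is the convex hull of the vectors with components $\int_{I_j}\phi$, where the intervals $I_j$, of lengths $Q_j$, partition $[0,1]$ in some order. Jensen's inequality bounds their relative entropies by $\int_0^1\phi\ln\phi$, and fine partitions approach this bound. Hence
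\[
D=\ln N-1+1/N.
\]

Next, we specify the methods to be compared. An \emph{instance} consists of a finite irreducible aperiodic chain, a cost $c$, and a compact set $\Rc$ that contains $v^\pi$. A function $u$ is an \emph{aggregate} of $g_1,\dots,g_k\in\Rc$ if it takes their common value at every state at which they all agree. Centers, medians, minima, maxima, and affine combinations with state-dependent weights are all aggregates.

A \emph{method} is given $\alpha$, $\varrho$, $\Xc$, $q$, $c$, and $\Rc$, but not $P$. At each step, it selects $k\ge1$ elements of $\Rc$ and an aggregate $u$ of them, pays $k$, and observes the whole function $\Tc u$ without error. In the end, it returns an arbitrary function $\hat v$. It may vary $k$, randomize, remember all observations, and carry out unlimited computations. Its \emph{budget} is a cap on the total payment. The iterations \eqref{projected} and \eqref{iteration}, started in $\Rc$, are such methods. So is any search of $\Rc$ guided by Bellman residuals.

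Let $W(\alpha)$ be the smallest positive budget with which some method, for some $r\in[1,\infty]$, achieves
\begin{equation}\label{success}
\|\hat v-v^\pi\|_r\le\tfrac13\diam_r(\Rc)
\end{equation}
with probability at least $1/2$ on every instance. Here $\diam_r$ is the diameter in $\|\cdot\|_r$, and $r$ may depend on $\alpha$ and $\varrho$.

\subsection{Construction of the Systems}

We construct many systems that differ in the location of one hidden block of states. The device of planted states, with costs arranged so as not to reveal them, is familiar from lower bounds for offline learning \cite{FKSX}. Here it has to work under the stationary distribution, with the risk measure as the only source of distribution shift.

\begin{lemma}\label{l:hard}
Let $0<D'<D$. For $\alpha$ sufficiently close to $1$, let $H$ be the largest integer with $\alpha^{H+2}\ge8(1-\alpha)$, and let $J=\lfloor(1-\alpha)\mathrm{e}^{D'H}/K\rfloor$. Then there are $J$ instances, with operators $\Tc_1,\dots,\Tc_J$, such that:
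\begin{itemize}
\item[\rm(i)] They have the same $\Xc$, $q$, $c$, and $\Rc=\{g_1,\dots,g_J\}$, and the policy value in instance $a$ is $g_a$;
\item[\rm(ii)] For each $r$, the distances $\|g_a-g_b\|_r$, $a\ne b$, are equal and positive;
\item[\rm(iii)] If $u$ is an aggregate of $\{g_b:b\in I\}$, then $\Tc_au$ is the same for all $a\notin I$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: A rare event that the risk measure makes likely.}
A convex compact set in a Euclidean space is the closed convex hull of its exposed points \cite[\S18]{Roc}, and the relative entropy is convex and continuous in its first argument. We can therefore choose, independently of $\alpha$, a finite alphabet $\varXi$, a positive probability vector $Q$ on it, and an exposed point $\nu$ of $A(Q)$ with $\KL(\nu\,\|\,Q)>D'$. Let $z\in\Rb^\varXi$ expose $\nu$. Below, $\xi$ denotes a letter drawn from $Q$. The support function of $A(Q)$ has the gradient $\nu$ at $z$. By positive homogeneity, for every $h\in\Rb^\varXi$,
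\begin{equation}\label{linearize}
\lim_{M\to\infty}\big[\varrho\big(Mz(\xi)+h(\xi)\big)-\varrho\big(Mz(\xi)\big)\big]=\sum_{j\in\varXi}\nu_jh(j).
\end{equation}
The expression in brackets is nonexpansive in $h$ in the maximum norm, so the limit is unchanged if $h$ is replaced by $h_M\to h$.

Let $G$ be the set of words $w\in\varXi^H$ with $\nu^{\otimes H}(w)\ge\mathrm{e}^{D'H}Q^{\otimes H}(w)$. Then
\[
\gamma:=Q^{\otimes H}(G)\le\mathrm{e}^{-D'H}.
\]
As $\alpha\uparrow1$, we have $H\to\infty$. By the law of large numbers, $\nu^{\otimes H}(G)\ge1/2$ for $\alpha$ close to $1$.

\emph{Step 2: The constants.}
For each sign $s\in\{-1,1\}$, define a function $f_s$ on the words of length at most $H$ by backward recursion:
\[
f_s(w)=\begin{cases}s\alpha\mathbf 1_G(w),&|w|=H,\\
\alpha\big[\varrho\big(Mz(\xi)+f_s(w\xi)\big)-\varrho\big(Mz(\xi)\big)\big],&|w|<H.\end{cases}
\]
Then $|f_s|\le1$. Put $e_s=sf_s(\emptyset)$, where $\emptyset$ is the empty word. By \eqref{linearize}, as $M\to\infty$,
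\[
\alpha e_s\to\alpha^{H+2}\nu^{\otimes H}(G)\ge4(1-\alpha).
\]
We fix $M\ge1$ for which $\alpha e_s\ge1-\alpha^2$ for both signs, and define $\beta_s\in(0,\alpha]$ by
\begin{equation}\label{beta}
1-\alpha\beta_s=\alpha e_{-s}.
\end{equation}

Let $\psi(\theta)$ be the risk of the indicator of an event of probability $\theta$. We have $\psi(0)=0$ and $\psi(1)=1$. Monotonicity, subadditivity, and \eqref{bounded} show that $\psi$ is Lipschitz continuous with the constant $K$. Thus there is $\theta_s\in(0,1)$ with $\psi(\theta_s)=\beta_s$, and $1-\theta_s\ge(1-\alpha)/K$. We set $x_s=\gamma/(1-\theta_s)$. The definition of $J$ gives $Jx_s\le1$.

\emph{Step 3: The chains.}
The state space consists of a hub $o$ and $J$ blocks. Block $b$ contains, for each sign $s$, the tree states $(b,s,w)$ with $|w|\le H$ and a tip $(b,s,*)$. The transitions in instance $a$ are as follows:
\begin{itemize}
\item A tree state $(b,s,w)$ with $|w|<H$ moves to $(b,s,w\xi)$, where $\xi\sim Q$.
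\item A tree state $(b,s,w)$ with $|w|=H$ moves to $(b,s,*)$ if $w\in G$, and to $o$ otherwise.
\item The tip $(a,s,*)$ stays in place with probability $\theta_s$, and moves to $o$ otherwise.
\item A tip $(b,s,*)$ with $b\ne a$ moves to $(a,-s,\emptyset)$.
\item The hub moves with probabilities proportional to the following weights: $1-(J-1)x_{-s}$ for $(a,s,\emptyset)$; and, for $b\ne a$, $1$ for $(b,s,\emptyset)$ and $\theta_sx_s$ for $(b,s,*)$.
\end{itemize}
All these weights are positive, and their sum $\varSigma$ does not depend on $a$. Every state communicates with the hub, and the tips of block $a$ have loops. The chain is therefore irreducible and aperiodic.

Assign the mass $Q^{\otimes|w|}(w)$ to $(b,s,w)$, the mass $x_s$ to $(b,s,*)$, and the mass $\varSigma$ to $o$. Each root $(b,s,\emptyset)$ receives the flow $1$, and each tip receives $\gamma+\theta_sx_s=x_s$. The balance at the other tree states is immediate, and the balance at the hub follows from the conservation of mass. After normalization, this measure is the stationary distribution $q$. It does not depend on $a$ and is invariant under permutations of the blocks.

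\emph{Step 4: The values and the costs.}
Define a function $\bar v$, identical on all blocks, by
\[
\bar v(o)=0,\quad\bar v(b,s,*)=M,\quad\bar v(b,s,\emptyset)=M\beta_{-s},\quad\bar v(b,s,wj)=Mz(j),\ \ j\in\varXi.
\]
Let $g_a=\bar v$ outside block $a$, and
\[
g_a(a,s,w)=\bar v(a,s,w)+f_s(w),\qquad g_a(a,s,*)=M+s.
\]
Property (ii) follows from the symmetry of the blocks.

In instance $a$, we define the cost as $c(i)=g_a(i)-\alpha\sigma_i(P_i,g_a)$, which makes $g_a$ the policy value. To obtain (i), we check that this cost does not depend on $a$. At a tree state $(b,s,w)$, the definition of $f_s$ shows that the cost equals
\[
\bar v(b,s,w)-\alpha\varrho(Mz(\xi))\ \text{ if } |w|<H,\qquad\bar v(b,s,w)-\alpha M\mathbf 1_G(w)\ \text{ if } |w|=H,
\]
whether or not $b=a$. At the tip $(a,s,*)$, it equals $(M+s)(1-\alpha\beta_s)$, because $M+s\ge0$ and $g_a(o)=0$. At a tip $(b,s,*)$ with $b\ne a$, it equals
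\[
M-\alpha\big(M\beta_s-se_{-s}\big)=(M+s)(1-\alpha\beta_s),
\]
by \eqref{beta}. At the hub, the law of $g_a$ at the successor state does not depend on $a$.

\emph{Step 5: The observations.}
Let $u$ be an aggregate of $\{g_b:b\in I\}$. Then $u=\bar v$ at the hub and on all blocks outside $I$. Take $a\notin I$. The transitions from the tree states do not depend on $a$. At every tip of sign $s$, the transition risk of $u$ is $M\beta_s$: it equals $M\psi(\theta_s)$ in block $a$, and $\bar v(a,-s,\emptyset)$ in the other blocks. Finally, for $a,a'\notin I$, the interchange of the blocks $a$ and $a'$ preserves $u$ and maps the transition law from the hub in one instance onto that in the other. By law invariance, the transition risks at the hub agree as well. This proves (iii).
\end{proof}

\subsection{Results}

\begin{theorem}\label{t:size}
For every coherent law invariant risk measure satisfying \eqref{bounded},
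\[
\ln W(\alpha)=\big(D+o(1)\big)\,\frac1{1-\alpha}\,\ln\frac1{1-\alpha}\quad\text{as } \alpha\uparrow1.
\]
The upper bound is attained by the method \eqref{iteration}.
\end{theorem}
\begin{proof}
\emph{Upper bound.}
We first estimate $\varGamma_p$ uniformly over the instances. Take $\mu\in A(P_i)$, and put $t=1/(p-1)\le1$ and $h_j=\mu_j/P_{ij}\le K$. All sums below are over the $j$ with $\mu_j>0$. The inequality $\mathrm{e}^x\le1+x+x^2\max\{1,\mathrm{e}^x\}$ gives
\[
\sum_j\mu_jh_j^t\le1+tD+t^2\sum_j\mu_j\max\{1,h_j\}\ln^2h_j\le1+tD+Ct^2,
\]
with $C=1+K\ln^2K$. For the terms with $h_j\le1$, we used $\mu_j=P_{ij}h_j$ and $h_j\ln^2h_j\le1$. Since $(1-1/p)t=1/p$, it follows that
\[
\ln\varGamma_p\le\frac1p\Big(D+\frac C{p-1}\Big).
\]

Fix $\eta>0$ and set $p=(D+2\eta)/(1-\alpha)$. For $\alpha$ close to $1$, we have $p\ge2$ and $C/(p-1)\le\eta$. As $\ln\alpha\le-(1-\alpha)$,
\[
\alpha\varGamma_p\le L:=\exp\Big(-\frac{\eta(1-\alpha)}{D+2\eta}\Big).
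\]
Run \eqref{iteration} from a point of $\Rc$, with $\tau=0$ and $k=\lceil(8/(1-L))^{p-1}\rceil$, for $\ell=\lceil2\ln3/(1-L)\rceil$ iterations. Each iterate is an aggregate of at most $k$ elements of $\Rc$. By Theorem~\ref{t:main}, the last one satisfies \eqref{success} with $r=p$. Since $(1-L)/(1-\alpha)$ has a positive limit,
\[
\ln W(\alpha)\le\ln(k\ell)=\big(D+2\eta+o(1)\big)\frac1{1-\alpha}\ln\frac1{1-\alpha}.
\]
The number $\eta>0$ is arbitrary.

\emph{Lower bound.}
There is nothing to prove if $D=0$. Otherwise, take $D'\in(0,D)$ and the instances of Lemma~\ref{l:hard}. Consider a deterministic method with a budget $W<J$. By (i), it receives the same input in all instances. Run it, answering each query with the common value from (iii). The run involves at most $W$ indices and ends with some output $\hat v$.

If the index $a$ is not involved, then all the answers are correct for instance $a$, and the method returns $\hat v$ on that instance too. By (ii), $\hat v$ satisfies \eqref{success} for at most one $a$. The method thus succeeds on at most $W+1$ of the $J$ instances.

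For a randomized method, we apply this to each realization of its random choices and average. Success with probability at least $1/2$ on every instance requires $W+1\ge J/2$, and so $W(\alpha)\ge J/2-1$. Finally,
\[
H\sim\frac1{1-\alpha}\ln\frac1{1-\alpha}\qquad\text{and}\qquad\ln J=(D'+o(1))H.
\]
Letting $D'\uparrow D$ completes the proof.
\end{proof}

Suppose that a method of the class considered here uses $k$ model functions per iteration and reduces the error by a factor $\rho<1$ per iteration on all instances. Then $k\lceil\ln3/(1-\rho)\rceil\ge W(\alpha)$. If $D>0$ and $1/(1-\rho)$ is polynomial in the horizon, its ensembles must be as large as ours, up to a factor $1+o(1)$ in $\ln k$. For the mapping \eqref{batch-max} with $N=2$, which is used in the experiments of \cite{RY}, the constant is $D=\ln2-1/2$.

\section{Conclusion}

The results can be summarized as follows:
\begin{itemize}
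\item With ensemble projections, risk-averse fitted value iteration needs neither a convex model nor a restriction on the discount factor;
\item Its limiting error is controlled by the approximation error of the policy value alone, and for mini-batch mappings it can be implemented by simulation;
\item The entropy radius of the risk measure determines the leading term in the logarithm of the number of model functions required.
\end{itemize}
Two limitations remain. The fitting problems in \eqref{objective} are nonconvex in general, and we make no claim about the time needed to solve them. The lower bound uses a nonconvex set $\Rc$ and concerns methods that see the transitions only through Bellman targets; whether much smaller ensembles suffice for convex models is not settled here.

\end{document}
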